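\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\cR}{\widehat c_R}
\newcommand{\rh}{\widehat r}

\title{Uniform finite-sample dominance over Roll's spread estimator in bias and mean square error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roll's estimator recovers a transaction cost from trade prices alone. Rana, Iyer and Juneja recently showed that a mixture with a characteristic function estimator lowers its leading bias and mean square error, provided the unknown parameters satisfy a covariance condition. We remove the condition and replace leading terms by exact quantities. For every sample size $n\ge3$, one nonnegative estimator reduces Roll's absolute bias by a fixed factor and strictly reduces its mean square error, at all parameter values of the Gaussian Roll model. At fixed positive parameters, these estimators attain the information bound, and their bias decays faster than every power of $n$. Lower bounds show that the gain in mean square error has the optimal order at every scale of the signal-to-noise ratio. In particular, the largest relative gain that can hold at all parameter values is of order $n^{-1/2}$.
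\end{abstract}

\section{Introduction}\label{sec:intro}
When quotes are not recorded, the cost of trading must be inferred from prices. In the Gaussian version of the model of \citet{roll1984}, the price changes are
\begin{equation}\label{eq:model}
Y_t=c(Q_t-Q_{t-1})+\sqrt V Z_t,\qquad t=1,\ldots,n.
\end{equation}
The trade directions $Q_t$ are uniform on $\{-1,1\}$, the $Z_t$ are standard normal, and all these variables are independent. The half-spread $c$ and the innovation variance $V$ are unknown. Roll's estimator is
\[
\cR=\sqrt{\max(0,\Lambda)},\qquad \Lambda=-\frac1{n-1}\sum_{t=1}^{n-1}Y_tY_{t+1}.
\]
Although $\E\Lambda=c^2$, the square root makes $\cR$ biased, and the estimator is noisy in short samples \citep{harris1990}. Alternatives include the Bayesian estimator of \citet{hasbrouck2009} and the characteristic function (CF) estimators of \citet{chen2019}.

The closest work is that of \citet{rana2026}, who mix $\cR$ with a CF estimator whose leading bias vanishes. By their main result (Theorem~4), some mixture lowers both the leading absolute bias and the leading mean square error (MSE) if and only if Roll's variance coefficient exceeds the covariance coefficient of the two estimators. In their examples, the condition fails at $V/c^2=1$ and gives an MSE gain of $0.0747\%$ at $V/c^2=2$. The frequency and the weight depend on $(c,V)$. Their data-driven version can certify a gain only with a pilot sample of more than $80{,}000$ returns. They point out that their results do not give dominance uniformly in $c$ or substantial dominance in finite samples, and they leave optimality open.

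In this article we prove uniform finite-sample dominance and determine its size. Put $r=c^2/(V+2c^2)$. We obtain estimators $T_n$ and a universal $\kappa>0$ such that, for all $n\ge3$ and all parameter values,
\[
|\Bias(T_n)|\le(1-\kappa)|\Bias(\cR)|,\qquad
\frac{\MSE(T_n)}{\MSE(\cR)}\le1-\kappa\Bigl(r^2+\frac1{1+nr^2}\Bigr).
\]
They use no pilot sample and no unknown quantity, and they are asymptotically efficient. Their limiting MSE gain exceeds $32\%$ at $V/c^2=1$ and $20\%$ at $V/c^2=2$.

Expansions at fixed parameters cannot give such inequalities. Roll's bias is positive at $c=0$ and negative at $V=0$, so it vanishes in between. A competitor must be exactly unbiased there and still have smaller variance. For large $n$ this point has $r\asymp n^{-1/2}$, where the truncation in $\cR$ is active with probability bounded away from zero.

Section~\ref{sec:model} introduces the information bound, and Section~\ref{sec:boundary} treats the limiting problem near zero spread. Section~\ref{sec:main} constructs the estimators and states the main theorem. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The appendices review related work and contain the proofs.

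\section{Model and information bound}\label{sec:model}
We allow all $c,V\ge0$ with $\tau=V+2c^2>0$, so that $r=c^2/\tau\in[0,1/2]$. Write $\Bias(T)=\E T-c$ and $\MSE(T)=\E(T-c)^2$. An estimator is \emph{equivariant} if $T(sY)=sT(Y)$ for $s>0$. Comparisons between equivariant estimators depend only on $r$. When $r$ is used as the parameter, we take
\[
\tau=1,\qquad c=\sqrt r,\qquad V=1-2r.
\]
Besides $\Lambda$, we use
\[
A=\frac1n\sum_{t=1}^nY_t^2,\qquad
\Gamma=\frac1{n-2}\sum_{t=1}^{n-2}Y_tY_{t+2},\qquad
\rh=\frac\Lambda A,\qquad
U_0=-\frac{A\Gamma}{A^2+2\Lambda^2}.
\]
Our estimators are set to zero when $A=0$. For $r>0$, the asymptotic variances of $\cR$ and $\cR(1+U_0)$ are $v_R/n$ and $v_0/n$, where (Appendix~\ref{app:moments})
\begin{equation}\label{eq:v0}
v_R=\tau\,\frac{1+r^2}{4r},\qquad v_0=v_R-\tau\,\frac r{1+2r^2}.
\end{equation}
For $c,V>0$, let $I_n$ be the Fisher information matrix of $(Y_1,\ldots,Y_n)$ for $(c,V)$.

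\begin{proposition}\label{prop:info}
The limit $I=\lim I_n/n$ exists and is positive definite. The bound $v_*=(I^{-1})_{11}$ satisfies
\begin{equation}\label{eq:gain}
\frac{v_*}{v_R}\le\frac{v_0}{v_R}=1-\frac{4r^2}{(1+r^2)(1+2r^2)}<1.
\end{equation}
For fixed $c$, we have $v_*/v_R=O(V)$ as $V\downarrow0$.
\end{proposition}

The proof is in Appendix~\ref{app:info}. It also shows that the leading variances of the mixtures and GMM estimators of \citet{rana2026} are at least $v_*$. The percentages in the introduction are \eqref{eq:gain} at $r=1/3$ and $r=1/4$.

\section{Bias correction near zero spread}\label{sec:boundary}
If $r=h/\sqrt n$, then $n^{1/4}\cR\Rightarrow\sqrt{X_+}$, where $X\sim N(h,1)$ and $X_+=\max(0,X)$. In this limiting problem the target is $\sqrt h$. For $h\ge0$, put
\[
e_h=\sqrt{X_+}-\sqrt h,\qquad \beta(h)=\E_he_h.
\]

\begin{lemma}\label{lem:zero}
The function $\beta$ has exactly one zero $h_0>0$, and $\beta'(h_0)<0$.
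\end{lemma}

\begin{proposition}\label{prop:limit}
There are $\kappa_0\in(0,1)$ and a smooth function $g$, with $|g(x)|\le\sqrt{x_+}/4$ for all $x$ and $g(x)=x^{-3/2}/8$ for large $x$, such that for every $h\ge0$,
\[
|\E_h\{e_h+g(X)\}|\le(1-\kappa_0)|\beta(h)|,\qquad
\E_h\{e_h+g(X)\}^2\le\Bigl(1-\frac{\kappa_0}{1+h^2}\Bigr)\E_he_h^2.
\]
\end{proposition}

The proofs are in Appendices~\ref{app:zero} and~\ref{app:limit}. The tail $x^{-3/2}/8$ is the usual correction for concavity. Near the origin, $g$ contains a narrow oscillation. A bounded oscillation with integral zero on $[\varepsilon,2\varepsilon]$ changes the mean by $O(\varepsilon^2)$, but its covariance with $\sqrt{X_+}$ can be of order $\varepsilon^{3/2}$. This lets us lower the MSE with almost no effect on the bias.

\section{Estimators that dominate Roll's estimator}\label{sec:main}
The size of the MSE gain is described by
\[
\gamma_n(r)=r^2+\frac1{1+nr^2}.
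\]
We say that $T$ \emph{dominates with margin $\kappa$} if, at every parameter value,
\begin{equation}\label{eq:dom}
\begin{aligned}
|\Bias(T)|&\le(1-\kappa)\,|\Bias(\cR)|,\\
\MSE(T)&\le\{1-\kappa\gamma_n(r)\}\MSE(\cR).
\end{aligned}
\end{equation}

\subsection{The corrected estimator}\label{sec:corrected}
A \emph{sample moment} is the average, over all available dates, of a fixed monomial in consecutive returns. Let $M$ be a finite vector of sample moments that includes $A,\Lambda,\Gamma$. A \emph{correction} is a smooth function $U(M)$ on $\{A>0\}$ with three properties: it is unchanged when the data are rescaled, it vanishes at $\E M$ for all parameter values, and it equals $U_0$ when $\rh$ is outside some compact subset of $(0,1/2)$.

Let $\xi$ and $q$ be the linear and quadratic terms of the Taylor expansion of $U$ at $\E M$, and let $x=(\Lambda-r)/r$. For $0<r\le1/2$, define
\begin{equation}\label{eq:vU}
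v_U(r)=r\lim_{n\to\infty}n\Var(x/2+\xi),\qquad
f_1(r)=\frac18-\lim_{n\to\infty}n\E(x\xi/2+q).
\end{equation}
For $U=U_0$, Appendix~\ref{app:moments} gives $v_U=v_0$ and
\begin{equation}\label{eq:f1}
f_1(r)=\frac18+\frac{1-8r^2+4r^4}{(1+2r^2)^2}.
\end{equation}
For any correction, \eqref{eq:f1} holds near $0$ and $1/2$, and we use it to extend $f_1$ smoothly to $\mathbb R$.

Take $k\ge1$ and any $f_2,\ldots,f_k\in C_c^\infty((0,1/2))$. Fix a nonzero smooth function $b\ge0$ supported in $[1,2]$, and write $[z]=\min\{2,\max(1/2,z)\}$. Our estimator is
\begin{equation}\label{eq:est}
T=\cR\Bigl[1+U+\sum_{i=1}^k\frac{f_i(\rh)}{n^i}\Bigr]
+n^{-1/4}\sqrt A\,(g-\delta_nb)(\sqrt n\,\rh).
\end{equation}
The nonrandom constant $\delta_n$ is chosen to make $T$ unbiased at the zero of Roll's bias nearest to $r=h_0/\sqrt n$. Once its ingredients are fixed, \eqref{eq:est} takes $O(n)$ operations to evaluate.

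\begin{proposition}\label{prop:large}
Suppose that $v_U\le v_R-r/3$ on $(0,1/2]$. For all sufficiently large $n$, the estimator \eqref{eq:est} is well defined, nonnegative and equivariant, and it dominates with margin $\kappa_0/2$.
\end{proposition}

The proof is in Appendix~\ref{app:large}. The threshold for $n$ depends on $U$ and the $f_i$, but not on $(c,V)$. The simplest choice, $U=U_0$ and $k=1$, satisfies the hypothesis and has the explicit limiting gain in \eqref{eq:gain}.

\subsection{All sample sizes and efficiency}
The sample sizes below the threshold need a separate argument, given in Appendix~\ref{app:fixed}.

\begin{proposition}\label{prop:fixed}
For each $n\ge3$, some nonnegative equivariant estimator dominates with a positive margin.
\end{proposition}

Letting the correction in \eqref{eq:est} become slowly richer with $n$ gives our main result.

\begin{theorem}\label{thm:main}
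There are a constant $\kappa>0$ and nonnegative equivariant estimators $T_n=T_n(Y_1,\ldots,Y_n)$ with the following properties.
\begin{enumerate}
\item[(i)] Both inequalities \eqref{eq:dom} hold for every $n\ge3$ and all $c,V\ge0$ that are not both zero.
\item[(ii)] For fixed $c,V>0$ and every $p$, as $n\to\infty$,
\[
\Bias(T_n)=O(n^{-p}),\qquad n\MSE(T_n)\to v_*,\qquad
\sqrt n(T_n-c)\Rightarrow N(0,v_*).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\section{Limits on the gain}\label{sec:lower}
The next result applies to all estimators, equivariant or not.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\pi$ be a smooth, compactly supported density on $(0,\infty)^2$ with $\int|\nabla\pi|^2/\pi<\infty$. Every sequence of estimators satisfies
\[
\liminf_{n\to\infty}\int n\MSE(T_n)\,\pi\ge\int v_*\,\pi.
\]
\item[(ii)] There is a constant $C$ such that, for all $n\ge3$, all $0<a\le1/4$ and every estimator $T$,
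\[
\sup_{a\le r\le2a}\frac{\MSE(T)}{\MSE(\cR)}\ge1-C\gamma_n(a).
\]
\item[(iii)] For large $n$, no estimator satisfies both $\MSE(T)\le\MSE(\cR)$ and $|\Bias(T)|\le\frac34|\Bias(\cR)|$ at all parameter values.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Thus the limit $v_*$ and the order $\gamma_n$ in Theorem~\ref{thm:main} are optimal, and the factor $1-\kappa$ cannot be replaced by one that tends to zero. We have $\gamma_n\ge n^{-1/2}$ everywhere and $\gamma_n(n^{-1/4}/4)=O(n^{-1/2})$. The two theorems therefore give
\[
\sup_T\ \inf_{c,V}\Bigl\{1-\frac{\MSE(T)}{\MSE(\cR)}\Bigr\}\asymp n^{-1/2}.
\]

\section{Conclusion}\label{sec:conclusion}
In the Gaussian Roll model, the exact bias and MSE of Roll's estimator can be improved together, over the whole parameter space and for every $n\ge3$. This is compatible with full asymptotic efficiency.

We have not computed $\kappa$ or the threshold in Proposition~\ref{prop:large}, and we report no simulations. Proposition~\ref{prop:fixed} is an existence result that uses the Hahn--Banach theorem. Theorem~\ref{thm:lower}(iii) shows that the bias gain near zero spread must be modest. Finding good constants at a sample size such as $n=252$ remains a numerical problem.

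\appendix

\section{Literature review}
\citet{harris1990} studies the small-sample bias and variance of Roll's estimator. \citet{chen2019} prove consistency and asymptotic normality of CF estimators without a Gaussian assumption. The coefficient $v_R$, Roll's leading bias, and the boundary limit at the start of Section~\ref{sec:boundary} appear in \citet{rana2026}.

The fixed-parameter ingredients of our construction are classical. The term $U_0$ uses a higher sample autocovariance to improve a moving average estimate, as in \citet{walker1961}. \citet{brr1998} develop likelihood asymptotics for hidden Markov models. We approach the information bound through growing sets of moments, in the spirit of \citet{chamberlain1987}, and remove successive bias terms as in \citet{withers1987}. Part (ii) of Theorem~\ref{thm:main} alone is what these methods would suggest. The contribution here is part (i), its compatibility with part (ii), and its sharpness.

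\citet{ss1994,ss1996} dominate positive-part estimators of normal means by a local perturbation near the truncation point. Our oscillation follows their idea. We must also control the absolute bias, allow an unknown scale, and work with the exact mixture law of the returns.

Our lower bounds use the van Trees inequality \citep{gill1995}. Part (iii) of Theorem~\ref{thm:lower} is a bias--variance tradeoff of the kind studied by \citet{dsh2023}.

\section{Technical lemmas}

\subsection{Sample moments}\label{app:moments}
Blocks of returns separated by at least one omitted date are independent. Hence each joint cumulant of the sums defining $M$ is, for large $n$, an affine function of $n$ whose coefficients are polynomials in $r$. Each mixed central moment of $M$ therefore has an expansion in powers of $1/n$ with such coefficients. In particular, the following hold uniformly in $r\in[0,1/2]$:
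\begin{itemize}
\item every $L^p$ norm of $M-\E M$, $p<\infty$, is $O(n^{-1/2})$;
\item $\Cov(M)=\Sigma(r)/n+O(n^{-2})$ for a polynomial matrix $\Sigma$;
\item all third central moments of $M$ are $O(n^{-2})$.
\end{itemize}
The central limit theorem for finitely dependent arrays applies along any convergent sequence of parameters.

The nonzero autocovariances of $Y$ are $s_0=1$ and $s_{\pm1}=-r$, and $Q_t$ has fourth cumulant $-2$. By Bartlett's formula, the sample autocovariances at lags $j,l\le2$ have covariance coefficient
\[
\sum_i(s_is_{i+l-j}+s_{i+l}s_{i-j})-2r^2d_jd_l,\qquad (d_0,d_1,d_2)=(2,-1,0).
\]
Thus
\[
\Sigma_{\Lambda\Lambda}=1+r^2,\quad \Sigma_{\Lambda\Gamma}=2r,\quad
\Sigma_{\Gamma\Gamma}=1+2r^2,\quad \Sigma_{A\Gamma}=2r^2.
\]
For $U_0$ we have
\[
\xi=-\frac{\Gamma}{1+2r^2},\qquad
q=\Gamma\,\frac{(1-2r^2)(A-1)+4r(\Lambda-r)}{(1+2r^2)^2}.
\]
Substitution gives \eqref{eq:v0} and \eqref{eq:f1}. The products $Y_tY_{t+1}$ have variance $1-r^2$, lag-one covariance $r^2$, and zero covariance at larger lags \citep[proof of Theorem~3]{rana2026}. So, for $n\ge3$,
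\begin{equation}\label{eq:varL}
\Var\Lambda=\frac{1+r^2}{n-1}-\frac{2r^2}{(n-1)^2}\ge\frac1n.
\end{equation}

\subsection{The score at small spreads}
Let $S$ be the score of $(Y_1,\ldots,Y_n)$ for the parameter $r$, with $\tau=1$.

\begin{lemma}\label{lem:score}
There is a constant $C$ such that, for $n\ge3$ and $0<r\le1/8$,
\[
\Var\{S-(n-1)\Lambda\}\le Cnr^2,\qquad \Var S\le n(1+Cr^2).
\]
\end{lemma}

\begin{proof}
In this proof, set $Y_0=Y_{n+1}=0$. For $0\le t\le n$, put $w_t=Y_t-Y_{t+1}$ and $H_t=cw_t/V$. Put $J=r/V\le1/6$. The likelihood is proportional to
\[
V^{-n/2}e^{-|Y|^2/(2V)-nJ}\sum_Q\exp\Bigl(\sum_tH_tQ_t+J\sum_tQ_{t-1}Q_t\Bigr).
\]
Let $m_t=\E(Q_t\mid Y)$ and $p_t=\E(Q_{t-1}Q_t\mid Y)$. Up to a nonrandom term,
\[
S=-\frac{|Y|^2}{V^2}+\Bigl(\frac1{2cV}+\frac{2c}{V^2}\Bigr)\sum_tw_tm_t+\frac1{V^2}\sum_tp_t.
\]
We have $\frac12\sum w_t^2-|Y|^2=(n-1)\Lambda$, and both $\sum w_t^2$ and $|Y|^2$ have variance $O(n)$. For the first claim it thus suffices to show that $c^{-1}\sum w_t(m_t-H_t)$ and $\sum p_t$ have standard deviation $O(r\sqrt n)$.

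Let $\theta=\tanh J$ and $\ell(z)=\operatorname{artanh}(\theta\tanh z)$, so that $\ell(0)=0$ and $|\ell'|\le J$. Define $L_0=R_n=0$, $L_{t+1}=\ell(H_t+L_t)$ and $R_{t-1}=\ell(H_t+R_t)$. Summing out the signs from the two ends gives
\[
m_t=\tanh(H_t+L_t+R_t),\qquad p_t=\frac{\theta+u_t}{1+\theta u_t},
\]
where $u_t=\tanh(H_{t-1}+L_{t-1})\tanh(H_t+R_t)$. Hence $|\partial m_t/\partial H_s|\le J^{j}$ and $|\partial p_t/\partial H_s|\le2J^{j}$, where $j$ is the distance from $s$ to $\{t\}$ and to $\{t-1,t\}$, respectively.

Define $m_t^{(j)}$ and $p_t^{(j)}$ by setting $H_s=0$ at distances greater than $j$. Then $|m_t^{(0)}-H_t|\le|H_t|^3$ and $|p_t^{(0)}|\le2(J+|H_{t-1}H_t|)$. Expand $c^{-1}w_t(m_t-H_t)$ and $p_t$ as telescoping sums over $j\ge0$. The $j$th term has $L^2$ norm at most $Cr6^{-j}$ and depends only on returns within $j+2$ dates of $t$. Its sum over $t$ has standard deviation at most $Cr6^{-j}\sqrt{n(j+1)}$. Summing over $j$ proves the first claim.

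Finally, $\Cov(S,\Lambda)=\partial_r\E\Lambda=1$. Regressing $S$ on $\Lambda$ gives
$\Var S\le1/\Var\Lambda+\Var\{S-(n-1)\Lambda\}$. Now use \eqref{eq:varL}.
\end{proof}

\section{Proofs for the information bound and the limiting problem}

\subsection{Proof of Proposition~\ref{prop:info}}\label{app:info}
\begin{proof}
Omitting one return between two blocks gives $I_{m+n+1}\succeq I_m+I_n$. Revealing the signs gives $I_n\preceq n\operatorname{diag}(2/V,1/(2V^2))$. Fekete's lemma, applied to each quadratic form, shows that $I$ exists and
\begin{equation}\label{eq:fekete}
I\succeq I_m/(m+1)\qquad\text{for all }m.
\end{equation}
The covariance matrix between $(Y_1^2,-Y_1Y_2)$ and the score of $(Y_1,Y_2)$ is the Jacobian of $(c,V)\mapsto(\tau,c^2)$. It is nonsingular, so $I_2$ and $I$ are positive definite.

Consider a smooth function of finitely many sample averages that returns $c$ at their expectations, for all nearby parameters. The expectation of its linear term has gradient $(1,0)$ in $(c,V)$. By the Cram\'er--Rao inequality, that term has variance at least $(I_n^{-1})_{11}$. The leading variance of the estimator is therefore at least $v_*$. Applied to $\cR(1+U)$, this gives
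\begin{equation}\label{eq:cr}
v_U\ge v_*,
\end{equation}
and the case $U=U_0$ is \eqref{eq:gain}.

For the last claim, freeze $c$ in the polynomials $P_j(y)=y^2(y^2-4c^2)^j$, $j=1,2$. Both vanish at $0$ and $\pm2c$, so $\Var P_j(Y_1)=O(V)$. At $V=0$ we have $\partial_c\E P_1\ne0$, $\partial_c\E P_2=0$ and $\partial_V\E P_2>0$. For small $V$, some combination of $P_1,P_2$ with bounded coefficients thus has an expectation with gradient $(1,0)$. Hence $v_*\le2(I_1^{-1})_{11}=O(V)$, while $v_R\to5c^2/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:zero}}\label{app:zero}
From now on, $O_*(a)$ denotes a random variable whose $L^p$ norm is $O(a)$ for every finite $p$.

\begin{proof}
Write $X=h+Z$. As $h\to\infty$,
\begin{equation}\label{eq:eh}
e_h=\frac Z{2h^{1/2}}-\frac{Z^2}{8h^{3/2}}+O_*(h^{-5/2}),\qquad
\beta(h)=-\frac1{8h^{3/2}}+O(h^{-5/2}).
\end{equation}
Since $\beta(0)>0$, there is a first zero $h_0>0$. The function $\E\sqrt{(h+\sigma Z)_+}$ is homogeneous of degree $1/2$ in $(h,\sigma)$, and its $\sigma$-derivative is $\sigma$ times its second $h$-derivative. So $\mu(h)=\E_h\sqrt{X_+}$ satisfies
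\begin{equation}\label{eq:ode}
\mu''+h\mu'-\mu/2=0,\qquad\text{whence}\qquad
\beta''+h\beta'-\beta/2=\tfrac14h^{-3/2}.
\end{equation}
Thus $\beta''>0$ at each critical point where $\beta\ge0$. If $\beta\ge0$ somewhere in $(h_0,\infty)$, then $\beta$ has a nonnegative local maximum in that interval, which is impossible. If $\beta'(h_0)=0$, then $\beta''(h_0)>0$ and $\beta>0$ just to the right of $h_0$, which we have excluded.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
\begin{proof}
Suppose that $|f^{(j)}(x)|\le C(1+|x|)^{-3/2-j}$ for $j\le2$, and that $f(x)=a(x)x^{-3/2}/8$ for $x\ge4$. Then $f(X)=f(h)+f'(h)Z+O_*(h^{-7/2})$. With \eqref{eq:eh}, this gives
\begin{equation}\label{eq:tail}
\begin{gathered}
\frac{\E_hf}{\beta(h)}=-a(h)+O(h^{-1}),\qquad
\E_hf^2=\frac{a(h)^2}{64h^3}+O(h^{-4}),\\
\E_h(fe_h)=\frac{4ha'(h)-7a(h)}{64h^3}+O(h^{-4}).
\end{gathered}
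\end{equation}
The remainders depend on $f$ only through $C$.

\emph{Step 1: the bias.} Choose a smooth $g_1$ that is zero on $(-\infty,1]$, nonpositive on $[1,2]$, nonnegative on $[2,\infty)$, and equal to $x^{-3/2}/8$ on $[4,\infty)$. Scale its negative part so that $\E_{h_0}g_1=0$. With $\varphi$ the standard normal density,
\[
e^{h^2/2-2h}\E_hg_1=\int g_1(x)e^{h(x-2)}\varphi(x)\,dx
\]
has positive derivative in $h$. By Lemma~\ref{lem:zero} and \eqref{eq:tail}, $\E_hg_1/\beta(h)$ extends to a continuous negative function on $[0,\infty)$ with limit $-1$.

\emph{Step 2: the oscillation.} Fix a smooth $w$ supported in $[1,2]$ with
\begin{equation}\label{eq:w}
\int w(u)\,du=0,\qquad \int w(u)\sqrt u\,du=-1.
\end{equation}
For $0<\varepsilon\le1$, put $w_\varepsilon(x)=\varepsilon^{-3/2}w(x/\varepsilon)/\varphi(x-h_0)$. With $L(h)=e^{(h_0^2-h^2)/2}$,
\[
\begin{aligned}
\E_hw_\varepsilon&=\varepsilon^{-1/2}L(h)\int w(u)e^{(h-h_0)\varepsilon u}\,du,\\
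\E_h(w_\varepsilon\sqrt{X_+})&=L(h)\int w(u)\sqrt u\,e^{(h-h_0)\varepsilon u}\,du.
\end{aligned}
\]
The exponential differs from $1$ by at most $2\varepsilon|h-h_0|e^{2|h-h_0|}$. Hence, for all $h\ge0$,
\[
|\E_hw_\varepsilon|\le C\sqrt\varepsilon\,|\beta(h)|,\qquad
|\E_h(w_\varepsilon e_h)+L(h)|\le C\sqrt\varepsilon\,(1+h)^{-3}.
\]
Since $\E_h(g_1e_h)\sim-7/(64h^3)$, we can choose $K>0$ with $\E_h(g_1e_h)<KL(h)$ for all $h\ge0$. Then take $\varepsilon$ small and set $g_2=g_1+Kw_\varepsilon$. The functions $\E_hg_2/\beta(h)$ and $(1+h)^3\E_h(g_2e_h)$ lie between two negative constants, and $(1+h)^3\E_hg_2^2$ is bounded. For small $\eta\in(0,1)$, the function $f=\eta g_2$ therefore satisfies $|f(x)|\le\sqrt{x_+}/8$ and
\begin{equation}\label{eq:good}
-\frac32<\frac{\E_hf}{\beta(h)}<-d,\qquad
2\E_h(fe_h)+\E_hf^2<-\frac d{(1+h)^3}\qquad(h\ge0)
\end{equation}
for some $d>0$. At $h_0$ the ratio is defined by continuity.

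\emph{Step 3: the tail.} Choose a smooth $a$ with $a=\eta$ on $(-\infty,1]$, $0\le xa'(x)\le a(x)$, and $a=1$ for large $x$. For $N\ge4$, put
\[
g(x)=a(x/N)g_2(x)-t_Nb(x),
\]
where $b$ is as in Section~\ref{sec:corrected} and $t_N$ is chosen so that $\E_{h_0}g=0$. As $N\to\infty$, we have $t_N\to0$ and $g\to\eta g_2$ uniformly. The expansions \eqref{eq:tail} hold uniformly in $N$, and $8xa'-14a+a^2\le-5\eta$. After decreasing $d$, we find that $g$ satisfies \eqref{eq:good} for $h\ge H$, with $H>h_0$ independent of $N$.

On $[0,H]$, $\E_hg\to\eta\E_hg_2$ in $C^1$, and both vanish at the simple zero $h_0$ of $\beta$. Their ratios to $\beta$ thus converge uniformly, as do the other terms in \eqref{eq:good}. For large $N$, $g$ satisfies \eqref{eq:good} for all $h\ge0$, and $|g(x)|\le\sqrt{x_+}/4$. The proposition follows because $\E_he_h^2\le C/(1+h)$.
\end{proof}

\section{Proofs of dominance}

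\subsection{Proof of Proposition~\ref{prop:large}}\label{app:large}
\begin{proof}
Equivariance is clear. Put $h=\sqrt n\,r$ and $e=\cR-c$. Write $T=\cR+D+G$, where $G$ is the second term of \eqref{eq:est}. Then $-\cR/2\le D\le\cR$. If $|\delta_n|$ is small, then $|G|\le\cR/2$, and so $T\ge0$.

\emph{Step 1: bounded $h$.} First take $\delta_n=0$. Along any sequence on which $h$ converges, $\sqrt n(\Lambda-r)\Rightarrow Z\sim N(0,1)$, while $A$ and the bracket in \eqref{eq:est} tend to $1$ in probability. Jointly, with $X=h+Z$,
\[
n^{1/4}\cR\Rightarrow\sqrt{X_+},\qquad
n^{1/4}T\Rightarrow\sqrt{X_+}+g(X),\qquad
\sqrt A\,b(\sqrt n\,\rh)\Rightarrow b(X).
\]
These three statistics have bounded moments of every order. Their first two moments therefore converge uniformly for $h$ in bounded sets.

If $F$ is any of them, then $\partial_h\E F=\E(FS/\sqrt n)$ for $h>0$. By Lemma~\ref{lem:score}, $S/\sqrt n-\sqrt n(\Lambda-r)\to0$ in $L^2$. If $\psi(X)$ is the limit of $F$, it follows that
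\[
\partial_h\E F\to\E\{\psi(h+Z)Z\}=\partial_h\E_h\psi.
\]
So the three means converge in $C^1$ near $h_0$.

Fix any $H>h_0$. By Lemma~\ref{lem:zero}, for large $n$ Roll's bias has exactly one zero $h_n$ in $[0,H]$, and $h_n\to h_0$. Since $\E_{h_0}g=0$ and $\E_{h_0}b>0$, the constant $\delta_n$ is well defined and tends to zero. All the limits above thus hold with this $\delta_n$.

Both biases now vanish at $h_n$. Near $h_0$, their ratio is the ratio of their average derivatives between $h_n$ and $h$. Elsewhere on $[0,H]$, $\beta$ is bounded away from zero. Hence, uniformly on $[0,H]$,
\[
\frac{\Bias(T)}{\Bias(\cR)}\to1+\frac{\E_hg}{\beta(h)},\qquad
\frac{\MSE(T)}{\MSE(\cR)}\to\frac{\E_h(e_h+g)^2}{\E_he_h^2},\qquad
\gamma_n(r)\to\frac1{1+h^2},
\]
with the bias ratios extended by continuity. By Proposition~\ref{prop:limit}, \eqref{eq:dom} holds with $\kappa=\kappa_0/2$ for $h\le H$, once $n$ is large.

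\emph{Step 2: expansions for large $h$.} All bounds from here on are uniform in $r\in(0,1/2]$ and in large $n$. Note that $n^{-1/2}=r/h$, so $M-\E M=O_*(r/h)$ and $x=O_*(1/h)$. We claim that
\begin{align}
e/c&=x/2-x^2/8+O_*(h^{-3}),\label{eq:e}\\
G/c&=\{1+2(A-1)-3x/2\}/(8h^2)+O_*(h^{-4}),\label{eq:G}\\
D/c&=\xi+x\xi/2+q+f_1(r)/n+O_*(rh^{-3}).\label{eq:D}
\end{align}
On the event $\{|x|\le1/2,\ |A-1|\le1/2\}$ we have $\cR/c=\sqrt{1+x}$ and $\sqrt n\,\rh\ge h/3$. For large $h$ this gives $G/c=A^2(1+x)^{-3/2}/(8h^2)$. The complementary event has probability $O(h^{-p})$ for every $p$, and always $|G|\le\cR\le c(1+|x|)$. This proves \eqref{eq:e} and \eqref{eq:G}.

The bracket in \eqref{eq:est} is bounded. It is smooth, with bounded derivatives, on a fixed neighborhood of the compact curve $\{\E M:0\le r\le1/2\}$. It therefore equals $1+\xi+q+f_1(r)/n+O_*(n^{-3/2})$. Subtracting $1$ and multiplying by $\cR/c=1+x/2+O_*(h^{-2})$ gives \eqref{eq:D}.

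\emph{Step 3: the bias for large $h$.} By Appendix~\ref{app:moments} and the definition of $f_1$, up to errors $O(h^{-3})$,
\[
\frac{\E e}c=-\frac{1+r^2}{8h^2},\qquad
\frac{\E G}c=\frac1{8h^2},\qquad
\frac{\E D}c=\frac{r^2}{8h^2}.
\]
These terms cancel, so $\Bias(T)/\Bias(\cR)=O(1/h)$.

\emph{Step 4: the MSE for large $h$.} Third central moments of $M$ are $O(r^4h^{-4})$. In particular, $\E x^3$, $\E(x^2\xi)$, $\E(xq)$, $\E(x\xi^2)$ and $\E(\xi q)$ are $O(rh^{-4})$. Multiplying out \eqref{eq:e}--\eqref{eq:D} gives
\begin{equation}\label{eq:rollmse}
\frac{\E e^2}{c^2}=\frac{1+r^2}{4h^2}+O(h^{-4})
\end{equation}
and, up to errors $O(rh^{-4}+h^{-5})$,
\[
\begin{gathered}
\frac{\E(eG)}{c^2}=\frac1{8h^2}\Bigl(-\frac18-\frac34\Bigr)\E x^2=-\frac7{64h^4},\qquad
\frac{\E G^2}{c^2}=\frac1{64h^4},\qquad \frac{\E(GD)}{c^2}=0,\\
\frac{2\E(eD)+\E D^2}{c^2}=\E(x\xi+\xi^2)=\frac{v_U-v_R}{nr}\le-\frac{r^2}{3h^2}.
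\end{gathered}
\]
Since $2r/h\le r^2+h^{-2}$, the errors are $O\{h^{-3}(r^2+h^{-2})\}$. Therefore
\[
\frac{\MSE(\cR)-\MSE(T)}{c^2}\ge\Bigl\{\frac{13}{64}-O(h^{-1})\Bigr\}\frac{r^2+h^{-2}}{h^2}.
\]
Divide by \eqref{eq:rollmse}, using $(1+r^2)/4\le5/16$ and $r^2+h^{-2}\ge\gamma_n(r)$. With Step~3, this proves \eqref{eq:dom} with $\kappa=1/2$ for all $h\ge H$, where $H$ does not depend on $n$. Step~1 with this $H$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}
Fix $n\ge3$, and put $e=\cR-c$ and $B(r)=\E_re$. The function $B$ is continuous on $[0,1/2]$ and real analytic in the interior. Clearly $B(0)>0$. At $V=0$, $\Lambda$ is nonnegative and nonconstant, so $B(1/2)<0$ by Jensen's inequality. Thus $B$ has finitely many zeros, all of multiplicity at most some $k$. Choose a compact interval $K\subset(0,1/2)$ that contains them in its interior.

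Let $\mathcal X$ be the Banach space of $f\in C[0,1/2]$ with $f|_K\in C^k(K)$, normed by $\|f\|=\|f\|_\infty+\|f\|_{C^k(K)}$. Let $\mathcal X_0$ consist of those $f$ that vanish at each zero of $B$ to at least the same order. This subspace is closed and has finite codimension. By Taylor's theorem,
\begin{equation}\label{eq:divide}
|f(r)|\le C\|f\|\,|B(r)|\qquad(f\in\mathcal X_0,\ 0\le r\le1/2).
\end{equation}
Let $\mathcal F$ be the space of continuous equivariant functions on $\mathbb R^n$. We identify them with their restrictions to the unit sphere $\mathbb S$. Let $\mathcal F_0$ be the subspace of those with compact support in $\mathbb S\cap\{\Lambda>0\}$. For $F\in\mathcal F$, write $\E F\in\mathcal X$ for the function $r\mapsto\E_rF$.

Let $\Omega\subset\mathbb S$ be the finite, symmetric set of directions of the nonzero values of $\Delta Q=(Q_t-Q_{t-1})_{t\le n}$. For $r<1/2$, let $p_r$ be the density of $Y$, and put
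\[
\rho_r^{(j)}(\omega)=\int_0^\infty t^{n-1+j}p_r(t\omega)\,dt,\qquad j=1,2.
\]
Then $\E_rF=\int_{\mathbb S}F\rho^{(1)}_r$ and $\E_r(F\cR)=\int_{\mathbb S}F\cR\rho^{(2)}_r$. The event $\Delta Q=v$ contributes to $\rho_r^{(j)}$ a constant multiple of
\begin{equation}\label{eq:component}
V^{-n/2}\int_0^\infty t^{n-1+j}\exp\Bigl\{-\frac{t^2-2ctz+c^2|v|^2}{2V}\Bigr\}dt,\qquad z=v\cdot\omega.
\end{equation}
For $v=0$, this is a positive constant times $V^{j/2}$. For $v\ne0$, it is entire in $z$. If $|\operatorname{Re}z|\le(1-\eta)|v|$, the numerator in the exponent has real part at least $\eta t^2$, so \eqref{eq:component} is bounded uniformly in $r$. By Cauchy's estimates, the $\rho_r^{(j)}$ are Lipschitz on compact subsets of $\mathbb S\setminus\Omega$, uniformly in $r<1/2$.

\begin{lemma}\label{lem:dense}
The function $B$ lies in the closure of $\{\E F:F\in\mathcal F_0\}$ in $\mathcal X$.
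\end{lemma}

\begin{proof}
Let $\ell$ be a continuous linear functional that vanishes on this set. By the Hahn--Banach theorem, it suffices to show $\ell(B)=0$. We have $B=\E\cR-c$, where $c$ denotes the function $\sqrt r$, and we treat the two terms in turn.

Write $\ell(f)=\alpha f(1/2)+\int_{[0,1/2)}f\,d\nu+\ell_K(f|_K)$, with $\nu$ a finite signed measure and $\ell_K$ continuous on $C^k(K)$. By Fubini's theorem,
\[
\ell(\E F)=\alpha\E_{1/2}F+\int_{\mathbb S}F\rho,\qquad
\rho(\omega)=\int\rho_r^{(1)}(\omega)\,\nu(dr)+\ell_K\{r\mapsto\rho_r^{(1)}(\omega)\},
\]
with $\rho$ integrable. The uniform complex bounds on \eqref{eq:component} make $\rho$ real analytic on $\mathbb S\setminus\Omega$. This set is connected because $n\ge3$. Testing with $F\in\mathcal F_0$ supported away from $\Omega$ shows that $\rho$ vanishes on a nonempty open set, and hence on $\mathbb S\setminus\Omega$. Testing with a nonnegative $F\in\mathcal F_0$ that is positive at $(2,-2,0,\ldots,0)$ then gives $\alpha=0$. So $\ell(\E F)=0$ for every $F\in\mathcal F$, including $F=\cR$.

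Next define $\Psi_u\in\mathcal X$, for $u>0$, by
\[
\Psi_u=\E|uc+\sqrt VZ_1|=uc\operatorname{erf}\Bigl(\frac{uc}{\sqrt{2V}}\Bigr)+\sqrt{\frac{2V}\pi}\,e^{-u^2c^2/(2V)}.
\]
In the sector $|\arg u|<\pi/4$, the error function is bounded and tends to $1$ at infinity. So $\Psi_u$ extends holomorphically to this sector, with values in the complexification of $\mathcal X$ and with norm at most polynomial in $|u|$. Also, $\Psi_u/u\to c$ in $\mathcal X$ as $u\to+\infty$. Hence $\zeta(z)=\ell(\Psi_{\sqrt z})$ is holomorphic on $\operatorname{Re}z>0$, has polynomial growth, and satisfies $\zeta(z)/\sqrt z\to\ell(c)$ as $z\to+\infty$.

Up to sign, the first two coordinates of $\Delta Q$ are $(0,0)$, $(2,0)$, $(0,2)$ or $(2,-2)$, each with probability $1/4$. If $s>t>0$ and $s^2+t^2=1$, it follows that
\[
\E|sY_1-tY_2|-\E|sY_1+tY_2|=\tfrac14\{\Psi_{2(s+t)}-\Psi_{2(s-t)}\}.
\]
The functional $\ell$ annihilates the left side. Since $4(s+t)^2+4(s-t)^2=8$, we get $\zeta(z)=\zeta(8-z)$ for $0<z<4$. This reflection extends $\zeta$ to an entire function of polynomial growth, so $\zeta$ is a polynomial. As $\zeta(z)/\sqrt z$ has a finite limit, $\zeta$ is constant and $\ell(c)=0$.
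\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The image of $\{\E F:F\in\mathcal F_0\}$ in $\mathcal X/\mathcal X_0$ is finite dimensional, and hence closed. By the proof of Lemma~\ref{lem:dense}, it contains the class of $\E F$ for every $F\in\mathcal F$. A linear right inverse gives the following \emph{adjustment}. If $F_j\in\mathcal F$ and $\E F_j$ converges to an element of $\mathcal X_0$, we can add elements of $\mathcal F_0$, tending to zero uniformly on $\mathbb S$, so that $\E F_j\in\mathcal X_0$ exactly.

\emph{Step 1: the bias.} Lemma~\ref{lem:dense}, the adjustment and \eqref{eq:divide} give $F_1\in\mathcal F_0$ with $|\E F_1+B|\le|B|/4$.

\emph{Step 2: the endpoint $V=0$.} The vectors $v=(2,-2,0,\ldots,0)$ and $v'=(2,0,-2,0,\ldots,0)$ are values of $\Delta Q$. They have equal length, and $\Lambda(v)>0=\Lambda(v')$. For $u\in\{v,v'\}$, define $N_u\in\mathcal F$ on the sphere by $N_u(\omega)=(1-|\omega-u/|u||/\varepsilon)_+$. Set
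\[
N_\varepsilon=\frac{N_{v'}}{\Pr(\Delta Q=v')}-\frac{N_v}{\Pr(\Delta Q=v)}.
\]
Condition on $\Delta Q$ in $\E_rN_\varepsilon$. The contribution of $\Delta Q=v'$ to the first term cancels that of $\Delta Q=v$ to the second, by rotation invariance of the Gaussian noise. Every other contribution is continuous in $r\in[0,1/2]$ and tends monotonically to zero as $\varepsilon\downarrow0$. By Dini's theorem, the convergence is uniform. The derivatives on $K$ also tend to zero, because $N_\varepsilon\to0$ in $L^1(\mathbb S)$. Thus $\|\E N_\varepsilon\|\to0$.

For small $\varepsilon$, $\E_{1/2}(N_\varepsilon e)=-c|v|\,\cR(cv)$ is a negative constant. Add a large fixed multiple of the adjusted $N_\varepsilon$ to $F_1$, and take $\varepsilon$ small. This gives $F_2$ with $|\E F_2+B|\le|B|/2$ and $\E_{1/2}(F_2e)<0$.

\emph{Step 3: the other parameters.} The direction of $(1,0,2,0,\ldots,0)$ is not in $\Omega$. At this point of the sphere, $\Lambda$ vanishes and has nonzero gradient. Take local coordinates $(z,z')$ with $z=\Lambda(\omega)$, and a smooth probability density $\chi(z')$ with small support. With $w$ as in \eqref{eq:w}, define $W_\varepsilon\in\mathcal F_0$ by
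\[
W_\varepsilon(\omega)\,d\omega=\varepsilon^{-3/2}w(z/\varepsilon)\chi(z')\,dz\,dz'.
\]
At $r=1/2$ we have $W_\varepsilon(Y)=0$ almost surely. The uniform Lipschitz bounds, smoothness of $\rho^{(1)}$ on $K\times\mathbb S$, and $\int w=0$ give $\|\E W_\varepsilon\|=O(\sqrt\varepsilon)$. Since $\cR(\omega)=\sqrt z$ on the support, uniformly in $r<1/2$,
\[
\E_r(W_\varepsilon e)=-\int\chi(z')\rho_r^{(2)}(0,z')\,dz'+O(\sqrt\varepsilon)\le-dV+O(\sqrt\varepsilon).
\]
Here $d>0$ comes from the component $\Delta Q=0$. By Step~2 and continuity, there is $L>0$ with $\E_r(F_2e)-LdV<0$ on $[0,1/2]$. Add $L$ times the adjusted $W_\varepsilon$ to $F_2$, and take $\varepsilon$ small. This gives $F_3$ with
\[
|\E F_3+B|\le\tfrac34|B|,\qquad \max_{0\le r\le1/2}\E_r(F_3e)<0.
\]

Finally, put $T=\cR+\eta F_3$ with $\eta>0$ small. The function $F_3$ is the sum of a nonnegative function and an element of $\mathcal F_0$. The latter is bounded in absolute value by a multiple of $\cR$, so $T\ge0$. We have $|\Bias(T)|\le(1-\eta/4)|B|$. Moreover,
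\[
\MSE(T)-\MSE(\cR)=2\eta\E_r(F_3e)+\eta^2\E_rF_3^2
\]
is at most a negative constant. Since $\MSE(\cR)$ and $\gamma_n$ are bounded on $[0,1/2]$, $T$ dominates with a positive margin.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Step 1: one parameter value.} For $m\ge2$, put $v^{[m]}=(m+1)(I_m^{-1})_{11}$. This is continuous in $r\in(0,1/2)$, is at least $v_*$ by \eqref{eq:fekete}, and converges to $v_*$ as $m\to\infty$.

Let $P$ be a polynomial in $m$ variables. Its mean $\mu_P(\tau,\lambda)=\E P(Y_1,\ldots,Y_m)$ is a polynomial in $\tau$ and $\lambda=c^2$. Write $\overline P(Y)$ for the average of $P$ over all windows of $m$ consecutive returns. For $\rh>0$, set
\[
U_P=\rh^{-1/2}\{\overline P(Y/\sqrt A)-\mu_P(1,\rh)\}.
\]
This is a smooth, scale-invariant function of sample moments, and it vanishes at their expectations for all $(\tau,\lambda)$ with $\lambda>0$. That identity determines its derivatives in $A$ and $\Lambda$. At $\tau=1$, the linear term of $\cR(1+U_P)$ is thus
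\begin{equation}\label{eq:linear}
\{\overline P(Y)-\mu_P\}-\partial_\tau\mu_P\,(A-1)+\Bigl(\frac1{2c}-\partial_\lambda\mu_P\Bigr)(\Lambda-r).
\end{equation}
Let $S_m$ be the score of $m$ returns for $(c,V)$. The law of these returns has exponential moments, so polynomials are dense in its $L^2$ space. Let $P\to(I_m^{-1}S_m)_1$ in $L^2$. Then $\nabla_{(c,V)}\mu_P=\E(PS_m)\to(1,0)$, so the last two coefficients in \eqref{eq:linear} tend to zero.

The windows split into $m+1$ classes, each consisting of independent terms. By Minkowski's inequality, $\lim n\Var\overline P\le(m+1)\Var P$, and the right side tends to $v^{[m]}$. Defining $v_{U_P}$ by \eqref{eq:vU} and letting $m\to\infty$, we get $\inf_Pv_{U_P}(r)\le v_*(r)$ for each $r\in(0,1/2)$.

\emph{Step 2: a compact set.} For $k\ge2$, let $K_k=[1/(4k),\,1/2-1/(4k)]$. We have $v_*\le v_0<v_R-r/3$. By Step~1 and continuity, each point of $K_k$ has a neighborhood on which
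\[
v_{U_P}<\min\{v^{[k]}+1/k,\ v_R-r/3\}
\]
for some $P$. Choose finitely many such polynomials $P_j$. Choose smooth functions $\chi_j\ge0$, compactly supported in the corresponding neighborhoods, whose sum is at most $1$ and equals $1$ on $K_k$. Then
\[
U=\Bigl\{1-\sum_j\chi_j(\rh)\Bigr\}U_0+\sum_j\chi_j(\rh)U_{P_j}
\]
is a correction. Each component vanishes at $\E M$, so the linear term of $U$ is the corresponding convex combination of linear terms. Convexity of the variance and \eqref{eq:cr} give
\begin{equation}\label{eq:stage}
v_U\le v_R-r/3\ \text{ on }(0,1/2],\qquad v_*\le v_U\le v^{[k]}+1/k\ \text{ on }K_k.
\end{equation}

\emph{Step 3: higher bias terms.} Let $r$ range over a compact subset of $(0,1/2)$. Outside an event of probability $O(n^{-p})$ for every $p$, the estimator \eqref{eq:est} equals
\[
\sqrt\Lambda\Bigl\{1+U+\sum_{i=1}^kn^{-i}f_i(\rh)\Bigr\}+\frac{A^2}{8n\Lambda^{3/2}}.
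\]
Taylor's theorem and Appendix~\ref{app:moments} give, uniformly,
\[
\Bias(T)=\sum_{i=1}^kB_i(r)n^{-i}+O(n^{-k-1}).
\]
Here $B_1=0$ by the choice of $f_1$. For $i\ge2$, $B_i-\sqrt rf_i$ is smooth and depends only on $U,f_1,\ldots,f_{i-1}$. Choose $f_2,\ldots,f_k$ successively so that $B_2,\ldots,B_k$ vanish on $K_k$. Call the resulting estimator $T^{(k)}$.

\emph{Step 4: the diagonal sequence.} Choose $3\le n_2<n_3<\cdots$ so that the following hold for all $n\ge n_k$.
\begin{itemize}
\item $T^{(k)}$ satisfies the conclusions of Proposition~\ref{prop:large}.
\item On $K_k$, $|\Bias(T^{(k)})|\le n^{-k}$ and $|n\MSE(T^{(k)})-v_U|\le1/k$.
\item On $K_k$, the law of $\sqrt n(T^{(k)}-c)$ is within $1/k$ of $N(0,v_U)$ in the bounded Lipschitz metric.
\end{itemize}
This is possible by \eqref{eq:stage}, Step~3, the expansions \eqref{eq:e}--\eqref{eq:D}, and the central limit theorem. Put $T_n=T^{(k)}$ for $n_k\le n<n_{k+1}$. The margin $\kappa_0/2$ does not depend on $k$. For $3\le n<n_2$, use Proposition~\ref{prop:fixed}. Let $\kappa$ be the least of these finitely many margins. This proves (i).

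Each $r\in(0,1/2)$ lies in $K_k$ for all large $k$, and $v^{[k]}(r)\to v_*(r)$. So (ii) follows from \eqref{eq:stage}. Equivariance extends both parts to every $\tau>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the weighted van Trees inequality \citep{gill1995}. Let $\mathcal I$ be the Fisher information of the sample, and let $\pi$ be a smooth compactly supported prior density with finite Fisher information. For a smooth vector field $u$ and a smooth weight $\varpi>0$, every estimator satisfies
\begin{equation}\label{eq:vt}
\Bigl(\int(u\cdot\nabla c)\,\pi\Bigr)^2\le
\int\varpi\MSE(T)\,\pi\ \int\Bigl\{u^{\mathsf T}\mathcal Iu+\frac{\{\operatorname{div}(u\pi)\}^2}{\pi^2}\Bigr\}\frac\pi\varpi.
\end{equation}

\begin{proof}
(i) Take $\varpi=1$. By \eqref{eq:fekete}, the lower limit is at least $(\int u_1\pi)^2/\int u^{\mathsf T}Iu\,\pi$. By Appendix~\ref{app:info}, $I$ and $I^{-1}$ are bounded on the support of $\pi$. Let $u$ tend in $L^2(\pi)$ to the first column of $I^{-1}$. The quotient tends to $\int v_*\pi$.

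(ii) By increasing $C$, we may assume that $a\le1/16$ and that $na^2$ is large. Use the parameter $r$, with $u=\sqrt r$, $\varpi=r$ and $\pi(r)=\pi_0(r/a)/a$, where $\pi_0$ is a fixed prior on $[1,2]$. Lemma~\ref{lem:score} and \eqref{eq:vt} give
\[
\frac14\le\{n(1+Ca^2)+Ca^{-2}\}\sup_{a\le r\le2a}r\MSE(T).
\]
By \eqref{eq:rollmse}, $4nr\MSE(\cR)\le1+Ca^2+C/(na^2)$ on the same interval. Combining the two bounds proves (ii).

(iii) Suppose that such estimators exist for infinitely many $n$. Put $y_n(h)=n^{1/4}\E T$ at $r=h/\sqrt n$. We bound $y_n(1/4)-y_n(0)$ in two ways.

The function $\mu$ in \eqref{eq:ode} has
\[
\mu(0)=\E Z_+^{1/2}\in(0.411,0.4112),\qquad
\mu'(0)=\E Z_+^{3/2}\in(0.429,0.431).
\]
On $[0,1/4]$, both $\mu$ and $\mu'=\E_h(Z\sqrt{X_+})$ lie in $[0,1]$, by the Cauchy--Schwarz inequality. So \eqref{eq:ode} gives $-1/4\le\mu''\le1/2$ there, and Taylor's theorem gives $0<\beta(1/4)<0.035$. Roll's scaled bias converges to $\beta$ by Step~1 of Appendix~\ref{app:large}. The assumed bias bound therefore implies
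\[
\liminf\{y_n(1/4)-y_n(0)\}\ge\tfrac12-\tfrac34(0.412+0.035)>0.164.
\]

By Lemma~\ref{lem:zero}, $\mu(h)\ge\sqrt h$ on $[0,1/4]$. On this interval,
\[
\E_he_h^2=\E_hX_+-2\sqrt h\,\mu(h)+h\le\E_hX_+-h\le(2\pi)^{-1/2}.
\]
The assumed MSE bound, the Cram\'er--Rao inequality and Lemma~\ref{lem:score} give $|y_n'|\le(2\pi)^{-1/4}+o(1)$, uniformly on $(0,1/4]$. Hence
\[
\limsup\{y_n(1/4)-y_n(0)\}\le\tfrac14(2\pi)^{-1/4}<0.158,
\]
which is a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bickel et~al.(1998)]{brr1998}
P.~J. Bickel, Y.~Ritov and T.~Ryd\'en. Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. \emph{Annals of Statistics}, 26, 1998.

\bibitem[Chamberlain(1987)]{chamberlain1987}
G.~Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34, 1987.

\bibitem[Chen et~al.(2019)]{chen2019}
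X.~Chen, O.~Linton, S.~Schneeberger and Y.~Yi. Semiparametric estimation of the bid--ask spread in extended Roll models. \emph{Journal of Econometrics}, 208, 2019.

\bibitem[Derumigny and Schmidt-Hieber(2023)]{dsh2023}
A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Annals of Statistics}, 51, 2023.

\bibitem[Gill and Levit(1995)]{gill1995}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem[Harris(1990)]{harris1990}
L.~Harris. Statistical properties of the Roll serial covariance bid/ask spread estimator. \emph{Journal of Finance}, 45, 1990.

\bibitem[Hasbrouck(2009)]{hasbrouck2009}
J.~Hasbrouck. Trading costs and returns for U.S. equities: estimating effective costs from daily data. \emph{Journal of Finance}, 64, 2009.

\bibitem[Rana et~al.(2026)]{rana2026}
A.~Rana, S.~R. Iyer and S.~Juneja. Bias correcting transaction cost models for characteristic function based estimators. arXiv:2610.25445, 2026.

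\bibitem[Roll(1984)]{roll1984}
R.~Roll. A simple implicit measure of the effective bid-ask spread in an efficient market. \emph{Journal of Finance}, 39:1127--1139, 1984.

\bibitem[Shao and Strawderman(1994)]{ss1994}
P.~Y.-S. Shao and W.~E. Strawderman. Improving on the James--Stein positive-part estimator. \emph{Annals of Statistics}, 22:1517--1538, 1994.

\bibitem[Shao and Strawderman(1996)]{ss1996}
P.~Y.-S. Shao and W.~E. Strawderman. Improving on the MLE of a positive normal mean. \emph{Statistica Sinica}, 6:259--274, 1996.

\bibitem[Walker(1961)]{walker1961}
A.~M. Walker. Large-sample estimation of parameters for moving-average models. \emph{Biometrika}, 48, 1961.

\bibitem[Withers(1987)]{withers1987}
C.~S. Withers. Bias reduction by Taylor series. \emph{Communications in Statistics: Theory and Methods}, 16, 1987.
\end{thebibliography}

\end{document}
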